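# The Limit of Accuracy of Heavy-Traffic Expansions for the $M/M/\infty$ System with Ranked Servers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the index of the first idle server found by a customer arriving at an $M/M/\infty$ system in equilibrium with offered load $\lambda$. Eschenfeldt, Gross and Pippenger gave two terms of an asymptotic expansion for each moment of $L$. We determine how far such formulas can be improved. For fixed $m$, the $m$-th moment contains an oscillation whose amplitude is an explicit constant times $\lambda^{m-1}e^{-2\pi\beta\sqrt\lambda}$, where $\beta=2.816\ldots$ is the distance from the real axis to the nearest zero of the normal distribution function. No function that is analytic and of polynomial growth in a parabolic region $|\mathrm{Im}\,\lambda|<\gamma\sqrt{\mathrm{Re}\,\lambda}$ with $\gamma>\beta$ approximates the moment, for all large real $\lambda$, with an asymptotically smaller error. The constant in this lower bound is best possible, and the bound is false for $\gamma<\beta$. The full asymptotic series diverges for every $\lambda$, but it attains the bound when truncated after $\lceil\sqrt\lambda\,\rceil$ terms.

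**Keywords:** Queueing theory, asymptotic expansions, exponentially small terms, Erlang loss formula.

**Subject Classification:** 60K25, 90B22, 41A60

## 1. Introduction

Customers arrive in a Poisson stream of rate $\lambda$ at servers $S_1,S_2,\ldots$. Each takes the idle server of least index and holds it for an independent exponential time of mean $1$. Let $L$ be the index of the server taken by an arrival in equilibrium. Newell [N1] stated that $L$ is roughly uniform on $[1,\lambda]$. Eschenfeldt, Gross and Pippenger [E] made this precise by proving that, for each $m\ge1$,

$$\mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac{m\,\lambda^{m-1}\log\lambda}{2}+O(\lambda^{m-1}),\tag{1.1}$$

and they asked whether the expansion can be continued. Our purpose is to find the smallest error that any formula of this kind can have. The integer $m\ge1$ is fixed throughout.

The answer involves the complex zeros of the standard normal distribution function $\Phi$. In the upper half-plane there is a unique zero $\omega=\alpha+i\beta$ of least imaginary part. The tables of Fettis, Caslin and Cramer [F1] give $\alpha\approx1.9160$ and $\beta\approx2.8164$, though our proofs do not use these values. Put

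$$A(\lambda)=4\pi m\,\lambda^{m-1}e^{-2\pi\beta(\sqrt\lambda+\alpha/3)},\qquad \Theta(\lambda)=\lambda+\alpha\sqrt\lambda+\frac{\alpha^2-\beta^2+2}{6}.$$

Call a function $f$ *$\gamma$-regular* if, for some $R$ and $C$, it is analytic and $O(|\lambda|^C)$ in the region

$$\mathrm{Re}\,\lambda>R,\qquad |\mathrm{Im}\,\lambda|<\gamma\sqrt{\mathrm{Re}\,\lambda}.$$

Powers, logarithms, algebraic functions and the functions $e^{-b\lambda^s}$ with $b>0$ and $0<s\le1$ are $\gamma$-regular for every $\gamma$. So are their finite sums and products, and so is every analytic function of polynomial growth in a sector about the positive axis.

Our main result is a lower bound. *For each $\gamma>\beta$ there is an $H$ such that every $\gamma$-regular function $f$ satisfies*

$$\max_{x-H\sqrt x\,\le\,\lambda\,\le\, x+H\sqrt x}\frac{\bigl|\mathrm{Ex}[L^m]-f(\lambda)\bigr|}{A(\lambda)}\ \ge\ 1-O(x^{-1/2})\tag{1.2}$$

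*as $x\to\infty$.*

This bound is sharp in two respects. It fails for every $\gamma<\beta$, because $\mathrm{Ex}[L^m]$ is then itself $\gamma$-regular. And the constant $1$ cannot be increased, because *there is a function $G$, which is $\gamma$-regular for every $\gamma$, such that*

$$\mathrm{Ex}[L^m]=G(\lambda)-A(\lambda)\bigl(\sin2\pi\Theta(\lambda)+O(\lambda^{-1/2})\bigr)\tag{1.3}$$

*for real $\lambda\to\infty$.*

The same accuracy can be reached by continuing (1.1). We shall construct a polynomial $P$ of degree $m-1$, real numbers $b_0,b_1,\ldots$ and a constant $C_0$ such that the sums

$$E_K(\lambda)=P(\lambda)\log\lambda+\sum_{0\le k<K}b_k\,\lambda^{m-k/2}$$

satisfy

$$G(\lambda)-E_K(\lambda)=O\bigl(\lambda^m(C_0K/\lambda)^{K/2}\bigr),\qquad b_K=O\bigl((C_0K)^{K/2}\bigr),\tag{1.4}$$

uniformly for $K\ge1$ and large real $\lambda$. For fixed $K$, formulas (1.3) and (1.4) give an ordinary asymptotic expansion. But $(C_0K/\lambda)^{K/2}$ decreases in $K$ up to $K=\lambda/(eC_0)$, and at $K=\sqrt\lambda$ it is already $\exp\bigl(-(\frac14+o(1))\sqrt\lambda\log\lambda\bigr)$. Hence, *uniformly for $\sqrt\lambda\le K\le\lambda/(eC_0)$,*

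$$\mathrm{Ex}[L^m]-E_K(\lambda)=-A(\lambda)\bigl(\sin2\pi\Theta(\lambda)+O(\lambda^{-1/2})\bigr).\tag{1.5}$$

Finally, one cannot let $K\to\infty$. *The series diverges for every $\lambda$; that is,*

$$\limsup_{k\to\infty}|b_k|^{1/k}=\infty.\tag{1.6}$$

Our starting point, as in [E], is Erlang's formula $\Pr[L>l]=1/D_l$, where

$$D_l=\frac{l!}{\lambda^l}\sum_{0\le k\le l}\frac{\lambda^k}{k!}=\int_0^\infty\Bigl(1+\frac x\lambda\Bigr)^le^{-x}\,dx.$$

In terms of the incomplete gamma function $\Gamma(a,\lambda)=\int_\lambda^\infty z^{a-1}e^{-z}\,dz$, we have $D_l=D(l+1)$, where

$$D(a)=e^\lambda\lambda^{1-a}\,\Gamma(a,\lambda),\qquad \frac1{D(a)}=-\frac{\partial}{\partial\lambda}\log\Gamma(a,\lambda).\tag{1.7}$$

The function $D(a)$ is entire. With $\Delta(a)=a^m-(a-1)^m$, summation by parts gives

$$\mathrm{Ex}[L^m]=\sum_{a\ge1}F(a),\qquad F(a)=\frac{\Delta(a)}{D(a)}.\tag{1.8}$$

The oscillation comes from the two poles of $F$ nearest the real axis.

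The most precise related results that we know concern random matrices. By (1.7),

$$\mathrm{Ex}[L]=-\frac{d}{d\lambda}\log Q(\lambda),\qquad Q(\lambda)=\prod_{a\ge1}\frac{\Gamma(a,\lambda)}{\Gamma(a)},\tag{1.9}$$

and $Q(\lambda)$ is the probability that the infinite Ginibre process has no point in a disc of radius $\sqrt\lambda$. For finite matrices, Forrester [F2] found four terms of the logarithm of this hole probability, and Charlier [C] found six. The form for the infinite process is given by Moreillon [M, (39)]:

$$\log Q(\lambda)=-\frac{\lambda^2}4-\frac{\lambda\log\lambda}2+\Bigl(1-\frac{\log2\pi}2\Bigr)\lambda+d_1\sqrt\lambda+\frac{\log\lambda}3+d_0+O(\lambda^{-1/12}),\tag{1.10}$$

with explicit constants $d_0$ and $d_1=-2.3014\ldots$. Charlier found oscillations of order one for annular holes, but none at that order for a disc.

The normal approximation to Erlang's formula is classical (see Jagerman [J]). Its complex form was used by Newman and Rivlin [N2] in their study of zero-free parabolas for the partial sums of the exponential series. We have not found (1.2), (1.3), (1.5) or (1.6) in the literature.

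Section 2 locates the poles of $F$. Section 3 defines $G$ and proves (1.3), and Section 4 proves (1.4). Section 5 proves (1.2) and its failure for $\gamma<\beta$. Section 6 continues $G$ analytically, which yields both its regularity and (1.6). The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. The Zeros

Here $\lambda$ is real and large. Write

$$\varepsilon=\lambda^{-1/2},\qquad a=\lambda+w\sqrt\lambda,\qquad h(u)=\frac{e^{\varepsilon u}-1-\varepsilon u}{\varepsilon^2}.$$

The substitution $z=\lambda e^{\varepsilon u}$ in (1.7) gives

$$D(a)=\frac{J(w)}\varepsilon,\qquad J(w)=\int_0^\infty e^{wu-h(u)}\,du.$$

We shall find a constant $\gamma_0>\beta$ with the following three properties. The only zeros of $J$ in the strip $|\mathrm{Im}\,w|\le\gamma_0$ are a simple zero

$$w_1=\omega+\frac{\omega^2+2}{6}\,\varepsilon+O(\varepsilon^2)\tag{2.1}$$

and its conjugate. In the half-plane $\mathrm{Re}\,w\le0$,

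$$1/J(w)=O(1+|w|).\tag{2.2}$$

In the rest of the strip, outside fixed neighborhoods of $\omega$ and $\bar\omega$,

$$1/J(w)=O(e^{-\mathrm{Re}\,w}).\tag{2.3}$$

We first examine the limit of $J$ as $\varepsilon\to0$, which is

$$M(w)=\int_0^\infty e^{wu-u^2/2}\,du=\sqrt{2\pi}\,e^{w^2/2}\,\Phi(w).$$

If $g$ is positive, integrable and strictly decreasing on $[0,T)$, where $0<T\le\infty$, then $\int_0^Tg(u)e^{iyu}\,du\ne0$ for all real $y$. Indeed, for $y>0$ each positive arch of $g(u)\sin yu$ outweighs the negative arch that follows it. Thus $M$ has no zeros with $\mathrm{Re}\,w\le0$.

The same fact shows that distinct zeros have distinct imaginary parts, since zeros at $x_1+iy$ and $x_2+iy$ with $0<x_1<x_2$ would give $\int_{x_1}^{x_2}e^{-t^2/2}e^{-iyt}\,dt=0$. For later use we note that there are no zeros with $|\arg w|\le\pi/4$ either, because there

$$|1-\Phi(w)|=|\Phi(-w)|\le M(0)/\sqrt{2\pi}=1/2.$$

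Zeros do exist. Otherwise Hadamard's theorem would make $\Phi$ the exponential of a polynomial, and $\Phi(+\infty)=1$ would make it constant. They are non-real and occur in conjugate pairs. Each horizontal strip contains only finitely many, since $\Phi(w)\to1$ as $\mathrm{Re}\,w\to\infty$ in the strip. So $\omega$ is well defined, and we can fix $\gamma_0>\beta$ such that $\omega$ and $\bar\omega$ are the only zeros with $|\mathrm{Im}\,w|\le\gamma_0$. From $M'=1+wM$ we get $M'(\omega)=1$ and $M'''(\omega)=\omega^2+2$.

For $u\ge0$ we have $h(u)\ge u^2/2$ and $h(u)=u^2/2+\varepsilon u^3/6+O(\varepsilon^2u^4e^u)$. Hence

$$J(w)=M(w)-\frac\varepsilon6M'''(w)+O(\varepsilon^2)\tag{2.4}$$

uniformly on compact sets. By Rouché's theorem, this proves (2.1), (2.2) and (2.3) for bounded $w$. It also gives $J'(w_1)=1+O(\varepsilon)$. It remains to treat large $w$.

Since $h'=u+\varepsilon h$ and $h''=1+\varepsilon h'$, we have $(e^{-h})''=O\bigl((1+h)^2e^{-h}\bigr)=O(e^{-u^2/4})$. Two integrations by parts now give $J(w)=-1/w+O(|w|^{-2})$ for $\mathrm{Re}\,w\le0$, which completes the proof of (2.2).

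For $\mathrm{Re}\,w>0$ in the strip, write $a=\sigma+i\tau$ and consider

$$J^*(w)=\int_{-\infty}^\infty e^{wu-h(u)}\,du=\varepsilon e^\lambda\lambda^{1-a}\,\Gamma(a).$$

Since $h\ge0$ on the real line, $|J-J^*|\le1/\mathrm{Re}\,w$. The product formula for the gamma function gives

$$\Bigl|\frac{\Gamma(\sigma)}{\Gamma(a)}\Bigr|^2=\prod_{k\ge0}\Bigl(1+\frac{\tau^2}{(\sigma+k)^2}\Bigr)\le e^{2\tau^2/\sigma}\le e^{2\gamma_0^2}.$$

Thus $|J^*(w)|\ge cJ^*(\mathrm{Re}\,w)\ge ce^{\mathrm{Re}\,w}$, where in the last step we kept only $1\le u\le2$ in the integral. This proves (2.3) for large $\mathrm{Re}\,w$ and excludes further zeros.

## 3. The Oscillation

We now prove (1.3) for the function

$$G(\lambda)=\int_{1/2}^\infty F(a)\,da+\sum_\pm\int_{1/2}^{1/2\pm i\infty}F(a)\,\kappa(\pm a)\,da,\qquad \kappa(a)=\frac1{e^{-2\pi ia}-1}.\tag{3.1}$$

The method is that of the Abel–Plana formula (see Olver [O, Ch. 8]). The integrals converge by (2.2) and (2.3), and $G(\lambda)$ is real.

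The function $\kappa(-a)$ has residue $1/(2\pi i)$ at each integer, and $\kappa(a)+\kappa(-a)=-1$. So (1.8) and the residue theorem give

$$\mathrm{Ex}[L^m]=\int_{1/2}^\infty F(a)\,da+\sum_\pm\int_{\mathcal C_\pm}F(a)\,\kappa(\pm a)\,da,$$

where $\mathcal C_+$ and $\mathcal C_-$ run from $1/2$ to $+\infty$ just above and just below the real axis.

Move $\mathcal C_\pm$ to the path that runs vertically to $1/2\pm i\gamma_0\sqrt\lambda$ and then horizontally to the right. By (2.2) and (2.3), the horizontal parts contribute $O(\lambda^Ce^{-2\pi\gamma_0\sqrt\lambda})$. Extending the vertical parts to infinity makes an error of the same size. The only poles crossed are $a_1=\lambda+w_1\sqrt\lambda$ and its conjugate, and by (2.1),

$$a_1=\Theta(\lambda)+i\beta\bigl(\sqrt\lambda+\alpha/3\bigr)+O(\varepsilon).\tag{3.2}$$

The residue of $1/D$ at $a_1$ is $1/J'(w_1)=1+O(\varepsilon)$. By (1.7) and implicit differentiation of $\Gamma(a_1,\lambda)=0$, it is also equal to $a_1'=da_1/d\lambda$. Therefore

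$$\mathrm{Ex}[L^m]=G(\lambda)+2\,\mathrm{Re}\bigl(2\pi i\,\Delta(a_1)\,a_1'\,\kappa(a_1)\bigr)+O(\lambda^Ce^{-2\pi\gamma_0\sqrt\lambda}).\tag{3.3}$$

We have $\Delta(a_1)=m\lambda^{m-1}(1+O(\varepsilon))$ and $\kappa(a_1)=e^{2\pi ia_1}(1+O(\varepsilon))$. Since $\gamma_0>\beta$, substituting (3.2) into (3.3) proves (1.3).

## 4. The Expansion

The object of this section is (1.4). We use a familiar principle of Gevrey asymptotics, that exponentially accurate analytic approximations imply factorial bounds on remainders, and we begin by proving the version we need.

Call a quantity depending on $\varepsilon$, and possibly on a small parameter $\rho>0$, *approximable* if for $\rho/16\le\varepsilon<\rho$ it differs by $O(e^{-c/\rho^2})$ from a function that is analytic and $O(\rho^{-C})$ in the complex disc $|\varepsilon|<\rho$. We claim that if $g(\varepsilon)$ is approximable and does not depend on $\rho$, then there are numbers $b_k$ and $C_0$ such that

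$$g(\varepsilon)-\sum_{k<K}b_k\varepsilon^k=O\bigl((C_0K)^{K/2}\varepsilon^K\bigr),\qquad b_K=O\bigl((C_0K)^{K/2}\bigr),\tag{4.1}$$

uniformly for $K\ge1$ and small $\varepsilon>0$.

To see this, fix a small $\rho_0$ and let $g_j$ be the analytic approximation for $\rho_j=2^{-j}\rho_0$. Put $f_0=g_0$ and $f_j=g_j-g_{j-1}$. Then $f_j$ is $O(\rho_j^{-C})$ in the disc $|\varepsilon|<\rho_j$ and $O(e^{-c/\rho_j^2})$ on the segment $[\rho_j/2,\rho_j)$. Apply the two-constants theorem in the disc slit along this segment. Since harmonic measure is invariant under scaling, we get $f_j=O(e^{-c/\rho_j^2})$ for $|\varepsilon|\le\rho_j/4$, with a smaller $c$. The Taylor coefficients of $f_j$ therefore satisfy

$$f_{j,k}=O\bigl(e^{-c/\rho_j^2}(4/\rho_j)^k\bigr).$$

Put $b_k=\sum_jf_{j,k}$. Given $\varepsilon$, choose $n$ with $\rho_n/16<\varepsilon\le\rho_n/8$. The difference in (4.1) equals

$$\bigl(g(\varepsilon)-g_n(\varepsilon)\bigr)+\sum_{j\le n}\sum_{k\ge K}f_{j,k}\varepsilon^k-\sum_{j>n}\sum_{k<K}f_{j,k}\varepsilon^k.$$

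We have $4\varepsilon/\rho_j\le1/2$ for $j\le n$ and $8\varepsilon/\rho_j>1$ for $j>n$. So each of the three parts is

$$O\Bigl((16\varepsilon)^K\sum_j\rho_j^{-K}e^{-c/\rho_j^2}\Bigr).$$

The last sum is $O\bigl((K/c)^{K/2}\bigr)$, because $t^{K/2}e^{-ct/2}\le(K/c)^{K/2}$ for $t>0$. The same sum, multiplied by $O(4^K)$, bounds $b_K$. This proves (4.1).

It now suffices to find $P$ such that $\lambda^{-m}(G(\lambda)-P(\lambda)\log\lambda)$ is approximable. We have

$$\lambda^{-m}F(a)\,da=\sum_{0\le j<m}p_j(\varepsilon)(-w)^j\,\frac{dw}{J(w)},\qquad p_j(\varepsilon)=\binom mj(-\varepsilon)^j\bigl(1-(1-\varepsilon^2)^{m-j}\bigr).\tag{4.2}$$

The first integral in (3.1) runs over $w\ge-V$, where $V=(1-\varepsilon^2/2)/\varepsilon$. Fix a small absolute constant $\delta$ and put $W=\delta/\rho$. We divide the range into the "tail" $w\ge W$, the "center" $|w|\le W$ and the "body" $-V\le w\le-W$, and we treat the vertical integrals last. For complex $u$ and $\varepsilon$ with $|\varepsilon u|\le1$, we shall use

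$$h(u)=\frac{u^2}2\bigl(1+O(|\varepsilon u|)\bigr),\qquad |h(u)|\le|u|^2.\tag{4.3}$$

*The tail.* Here $J(w)\ge\int_{W/4}^{W/2}e^{wu-u^2}\,du\ge e^{wW/8}$, so the contribution is $O(e^{-c/\rho^2})$.

*The center.* For $-W\le w\le0$, replace $J(w)$ by $\int_0^We^{wu-h(u)}\,du$. For real $\varepsilon>0$ the error is $O(e^{-W^2/2})$. For complex $|\varepsilon|<\rho$, formula (4.3) gives $e^{-h(u)}=e^{-u^2/2}+O(\delta e^{-u^2/4})$, so the new integral equals

$$\int_0^We^{wu-u^2/2}\,du+O\Bigl(\frac\delta{1+|w|}\Bigr).$$

If $\delta$ is small, its modulus is at least $c/(1+|w|)$. Thus $1/J(w)$ is approximable, uniformly in $w$.

For $0\le w\le W$, shift the variable to the saddle point $u_0=\varepsilon^{-1}\log(1+\varepsilon w)$. The identity $h(u_0+v)=h(u_0)+wv+(1+\varepsilon w)h(v)$ gives

$$J(w)=e^{wu_0-h(u_0)}\int_{-u_0}^\infty e^{-(1+\varepsilon w)h(v)}\,dv.$$

Replace the upper limit by $W$, which for real $\varepsilon>0$ changes the integral by $O(e^{-W^2/2})$. The resulting expression is analytic for $|\varepsilon|<\rho$. In that disc $u_0=w(1+O(\delta))$ and $wu_0-h(u_0)=\frac12w^2(1+O(\delta))$, so the exponential factor has modulus at least $1$. Integrating along the segments $[-u_0,0]$ and $[0,W]$, we find that the integral is $\int_{-w}^We^{-v^2/2}\,dv+O(\delta)$, which also has modulus at least $1$. Again $1/J(w)$ is uniformly approximable. By (4.2), the contribution of the center is approximable.

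*The body.* Write

$$e^{-h(u)}=\sum_{n\ge0}q_n(\varepsilon)\frac{u^n}{n!}.$$

Then $q_0=1$, $q_1=0$ and $q_2=-1$. For $n\ge2$, the polynomial $q_n$ has degree at most $n-2$ and the parity of $n$.

Let $N=\lfloor W^2/100\rfloor$. Cauchy's estimate on $|u|=\sqrt n$, together with (4.3), gives

$$|q_n|\le(e\sqrt n)^n\le(W/3)^n\qquad(1\le n\le N,\ |\varepsilon|<\rho).\tag{4.4}$$

Cauchy's estimate on $|u|=\sqrt N$ gives $|q_n|/n!\le e^NN^{-n/2}$ for all $n$. Hence, for real $\varepsilon>0$ and all $u\ge0$,

$$\Bigl|e^{-h(u)}-\sum_{n<N}q_n\frac{u^n}{n!}\Bigr|\le3\Bigl(\frac{2eu}{\sqrt N}\Bigr)^N.$$

(For $u\le\sqrt N/2$, sum the omitted terms. For larger $u$, sum the retained terms and use $e^{-h}\le1$.) Put $J_N(w)=\sum_{n<N}q_n(-w)^{-n-1}$. Integration shows that, for real $\varepsilon>0$ and $\mathrm{Re}\,w\le-W$,

$$|J(w)-J_N(w)|\le3(2e\sqrt N/W)^N\le3(e/5)^N=O(e^{-c/\rho^2}).\tag{4.5}$$

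By (4.4), we have $|wJ_N(w)+1|\le1/2$ for $|w|\ge2W/3$ and $|\varepsilon|<\rho$. Therefore

$$\frac1{J_N(w)}=\sum_{n\ge0}r_n(\varepsilon)(-w)^{1-n},\qquad |r_n|\le2(2W/3)^n.\tag{4.6}$$

The $r_n$ are polynomials, with $r_2=1$. For $2\le n<N$, the polynomial $r_n$ is independent of $N$, has degree at most $n-2$, and has the parity of $n$.

Since $V=O(1/\rho)$, estimate (4.5) lets us replace $J$ by $J_N$ in the body with error $O(e^{-c/\rho^2})$. Termwise integration of (4.2) then gives

$$\sum_{j<m}\ \sum_{n\ne j+2}p_jr_n\,\frac{V^{j+2-n}-W^{j+2-n}}{j+2-n}\ +\ \sum_{j<m}p_jr_{j+2}\log\frac VW.$$

Each $p_jV^{j+2}$ is a polynomial in $\varepsilon$. Also $1/V$ is analytic for $|\varepsilon|<\rho$, with $|1/V|\le2\rho\le1/W$. By (4.6), the double sum is analytic and $O(\rho^{-C})$ in this disc. In the last sum,

$$\log\frac VW=\frac12\log\lambda+\log(1-\varepsilon^2/2)-\log W.$$

So the contribution of the body becomes approximable when we subtract $\lambda^{-m}P(\lambda)\log\lambda$, where

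$$P(\lambda)=\frac{\lambda^m}2\sum_{j<m}p_j(\varepsilon)\,r_{j+2}(\varepsilon).$$

Each $p_jr_{j+2}$ is an even polynomial of degree at most $2m$ that is divisible by $\varepsilon^{j+2}$ and independent of $\rho$. Thus $P$ is a polynomial in $\lambda$. Its leading term is $m\lambda^{m-1}/2$, in agreement with (1.1).

*The vertical integrals.* Here $a=1/2\pm iy$ and $\kappa(\pm a)=-1/(e^{2\pi y}+1)$. By (2.2), the range $y>1/(4\rho^2)$ contributes $O(e^{-c/\rho^2})$. In the remaining range we have $\mathrm{Re}\,w=-V$ and $w=O(1/\rho)$, so (4.5) lets us replace $1/D(a)$ by

$$\frac{\varepsilon}{J_N(w)}=(1-\varepsilon^2a)\sum_{n\ge0}r_n(\varepsilon)\Bigl(\frac{\varepsilon}{1-\varepsilon^2a}\Bigr)^n.$$

For $|\varepsilon|<\rho$ we have $|\varepsilon^2a|\le1/2$, so this expression is analytic and bounded by (4.6). The vertical integrals are therefore approximable.

Applying (4.1) to $\lambda^{-m}(G(\lambda)-P(\lambda)\log\lambda)$ proves (1.4), and with it (1.5). The $b_k$ are real because $G$ and $P$ are.

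## 5. The Lower Bound

We turn to (1.2). At consecutive extrema of $\sin2\pi\Theta$, the error in (1.5) alternates in sign. We shall form a weighted alternating sum over these points, to which a $\gamma$-regular function makes a negligible contribution.

Fix $\gamma'$ with $\beta<\gamma'<\gamma$, and define positive numbers $\eta$ and $H'$ by

$$\eta\gamma'^2=\pi(\gamma'-\beta),\qquad \eta H'^2=2\pi\gamma'.$$

Let $x$ be large, and put $K=\lceil2\sqrt x\,\rceil$ and $y^*=\Theta(x)$. In the disc $|\lambda-x|\le x/2$, the function $E_K$ is analytic, and it is $O(x^m)$ by the coefficient bound in (1.4). At the real points of this disc, (1.5) holds.

The inverse of $\Theta$ is $\Lambda(y)=(\sqrt{y+d}-\alpha/2)^2$ for a real constant $d$. Consider the rectangle

$$\lfloor y^*-H'\sqrt x\rfloor\le\mathrm{Re}\,y\le\lceil y^*+H'\sqrt x\,\rceil,\qquad|\mathrm{Im}\,y|\le\gamma'\sqrt x.$$

On it $\Lambda'(y)=1+O(x^{-1/2})$. So $\Lambda$ maps it into the region where $f$ is analytic and of polynomial growth, and $\sqrt{\Lambda(y)}=\sqrt x+O(1)$. Thus

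$$U(y)=\frac{f(\Lambda(y))-E_K(\Lambda(y))}{A(\Lambda(y))}$$

is analytic and $O(x^Ce^{2\pi\beta\sqrt x})$ on the rectangle.

Put $g(y)=\exp\bigl(-\eta(y-y^*)^2/\sqrt x\bigr)$. On the horizontal sides we have $|g|\le e^{\eta\gamma'^2\sqrt x}$ and $|\cos2\pi y|\ge ce^{2\pi\gamma'\sqrt x}$. On the vertical sides we have $|g|\le e^{\eta(\gamma'^2-H'^2)\sqrt x}$ and $|\cos2\pi y|\ge1$. On all four sides, therefore,

$$\frac{U(y)\,g(y)}{\cos2\pi y}=O\bigl(x^Ce^{-\pi(\gamma'-\beta)\sqrt x}\bigr).$$

The zeros of $\cos2\pi y$ are $y_j=j/2+1/4$, where $\sin2\pi y_j=(-1)^j$. Summing over those in the rectangle, we obtain from the residue theorem

$$\sum_j(-1)^jg(y_j)\,U(y_j)=O(e^{-c\sqrt x}).\tag{5.1}$$

Let $e_j$ be the value of $(f(\lambda)-\mathrm{Ex}[L^m])/A(\lambda)$ at $\lambda=\Lambda(y_j)$. By (1.5), $e_j=U(y_j)+(-1)^j+O(x^{-1/2})$. The weights $g(y_j)$ are positive and their sum exceeds $1$, so (5.1) gives

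$$\sum_j(-1)^jg(y_j)\,e_j=\bigl(1+O(x^{-1/2})\bigr)\sum_jg(y_j).$$

Hence some $|e_j|$ is at least $1-O(x^{-1/2})$. This is (1.2), with $H=2H'$.

Next we show that $\mathrm{Ex}[L^m]$ is $\gamma$-regular when $\gamma<\beta$. Let $\lambda=x+iv\sqrt x$ with $x$ large and $-\gamma\le v\le\gamma$. Write $l=x+w\sqrt x$, and let $R$ be a large constant.

Suppose first that $w>R$. Since $|\lambda|\le x+\gamma^2/2$, Chebyshev's inequality for a Poisson variable of mean $|\lambda|$ gives $e^{-x}\sum_{k>l}|\lambda|^k/k!\le1/2$. So $|e^{-\lambda}\sum_{k\le l}\lambda^k/k!|\ge1/2$, and

$$|1/D_l(\lambda)|\le2e^{-x}|\lambda|^l/l!.\tag{5.2}$$

Suppose next that $w\le R$. From $D_l(\lambda)=\lambda\int_0^\infty(1+t)^le^{-\lambda t}\,dt$ we get

$$\frac{x\,D_l(\lambda)}{\lambda\,D_l(x)}=\mathrm{Ex}[e^{-ivX}],\tag{5.3}$$

where $X\ge0$ has density proportional to $(1+u/\sqrt x)^le^{-u\sqrt x}$. The logarithmic derivative of this density is $(w-u)/(1+u/\sqrt x)$, which is at most $w$. So the ratio (5.3) tends to $1$ as $w\to-\infty$, uniformly in $x$ and $v$. For bounded $w$, dominated convergence shows that it is $M(w-iv)/M(w)+o(1)$ as $x\to\infty$. This is bounded away from zero because $|v|\le\gamma<\beta$. Since $D_l(x)\ge1$, we have $1/D_l(\lambda)=O(1)$ for all $w\le R$.

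Together with (5.2), this shows that the series (1.8) converges locally uniformly in the parabolic region and is $O(x^m)$ there, as required.

## 6. The Divergence

Let $\Sigma$ be the set of points $\lambda=|\lambda|e^{i\theta}$ on the Riemann surface of the logarithm with $|\lambda|>R$ and $|\theta|<6\pi/5$, where $R$ is large. We shall prove that $G$ continues meromorphically to $\Sigma$, that it is analytic with

$$G(\lambda)=O(|\lambda|^C)\qquad\text{for }|\theta|\le3\pi/5,\tag{6.1}$$

and that it has poles of arbitrarily large modulus in $\Sigma$. Estimate (6.1) shows that $G$ is $\gamma$-regular for every $\gamma$, and the three facts together will give (1.6).

*Zero-free wedges.* By (1.7), $D(a)$ is analytic in $(a,\lambda)\in\mathbb C\times\Sigma$. Define the *right wedge* and the *left wedge* to consist of the points

$$a=\lambda+te^{i\phi},\qquad t\ge0,\quad|\phi-\theta/3|\le0.02\pi,$$

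$$a=\lambda-te^{i\psi},\qquad t\ge0,\quad|\psi|\le0.42\pi,\quad|\psi-2\theta/3|\le0.42\pi,$$

respectively. Their union contains every line through $\lambda$ whose direction is within $0.02\pi$ of $\theta/3$. We claim that

$$\frac1{D(a)}=\begin{cases}O(|\lambda|+t)&\text{in the left wedge,}\\[2pt] O\bigl((|\lambda|+t)\,e^{-ct^2/(|\lambda|+t)}\bigr)&\text{in the right wedge.}\end{cases}\tag{6.2}$$

We compute $\Gamma(a,\lambda)$ along the ray $z=\lambda+re^{i\phi}$, $r\ge0$, taking $\phi=\theta/3$ when $a$ is not in the right wedge. This gives

$$D(a)=\lambda e^{i\phi}\int_0^\infty e^{\chi(r)}\,\frac{dr}z,\qquad\chi(0)=0,\qquad\chi'(r)=\frac{e^{i\phi}(a-z)}z.$$

On the ray, $\arg z$ lies between $\theta$ and $\phi$, and $|z|$ is of the exact order $|\lambda|+r$, because $|\theta-\phi|\le0.82\pi$. So $e^{2i\phi}/z$ has argument at most $0.44\pi$ in absolute value, and real part at least $c/(|\lambda|+r)$. In the left wedge the same is true of $e^{i(\phi+\psi)}/z$.

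It suffices to verify (6.2) along sequences with $|\lambda|\to\infty$. Passing to a subsequence, we may assume that all the angles converge and that one of three cases holds.

In the first case, $w=(a-\lambda)/\sqrt\lambda$ is bounded. Put $r=|\lambda|^{1/2}u$. Then

$$\frac{d}{du}\,\mathrm{Re}\,\chi\le\frac{C-cu}{1+u|\lambda|^{-1/2}},$$

so $e^\chi=O(e^{-cu})$. For fixed $u$ we have $\chi=wv-v^2/2+o(1)$, where $v=ue^{i(\phi-\theta/2)}$. Since $|\phi-\theta/2|\le0.22\pi<\pi/4$, dominated convergence and a rotation of the path give

$$D(a)/\sqrt\lambda=M(w)+o(1).\tag{6.3}$$

This holds uniformly for bounded complex $w$, whether or not $a$ lies in a wedge. In the left wedge $\mathrm{Re}\,w\le0$, and in the right wedge $|\arg w|<\pi/4$. By Section 2, $M$ has no zeros in these regions, and (6.2) follows.

In the second case, $a$ is in the left wedge and $t/|\lambda|^{1/2}\to\infty$. Put $r=|\lambda|u/t$. From $\mathrm{Re}\,\chi'(r)\le-ct/(|\lambda|+r)$ we get $|e^\chi|\le(1+u/t)^{-ct}=O((1+u)^{-2})$. For fixed $u$ we have $z/\lambda\to1$ and $\chi=-ue^{i(\phi+\psi-\theta)}+o(1)$. Dominated convergence gives $D(a)\sim\lambda/(\lambda-a)$, which implies (6.2).

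In the third case, $a$ is in the right wedge and $t/|\lambda|^{1/2}\to\infty$. Now $\chi'(r)=(t-r)e^{2i\phi}/z$, so $\mathrm{Re}\,\chi(t)\ge ct^2/(|\lambda|+t)$. Put $r=t+|a|^{1/2}u$; the lower limit for $u$ tends to $-\infty$. We have

$$\mathrm{Re}\bigl(\chi(r)-\chi(t)\bigr)\le-\frac{cu^2}{1+|u|},\qquad \frac az=O(1+u^2).$$

(For the second bound, note that $|z|<|a|/2$ implies $|a|<4u^2$.) For fixed $u$ we have $a/z\to1$ and $\chi(r)-\chi(t)=-\frac12u^2e^{i(2\phi-\arg a)}+o(1)$. Dominated convergence gives

$$|D(a)|\sim|\lambda|\sqrt{2\pi/|a|}\;e^{\mathrm{Re}\,\chi(t)},$$

which completes the proof of (6.2).

We need one more estimate. Uniformly for $\lambda$ in a compact subset of $\Sigma$,

$$D(a)\sim-\lambda/a\qquad\text{as }a\to\infty\text{ with }|\arg(-a)|\le0.45\pi.\tag{6.4}$$

To see this, write $D(a)=\lambda\int e^{av-\lambda(e^v-1)}\,dv$, where the path joins $0$, $T$, $T-i\theta$ and $\infty-i\theta$ by straight pieces. If the constant $T$ is large, the last two pieces contribute $O(e^{-c|a|})$. Integration by parts on the first piece gives (6.4).

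*The continuation.* Let $N$ be a positive integer, put $a_0=1/2-N$, and let $\mathcal R_\pm$ be the ray $a_0-re^{\mp i\pi/100}$, $r\ge0$. For real $\lambda$, estimate (2.2) allows us to move the starting point in (3.1) from $1/2$ to $a_0$, and then to rotate the vertical rays onto $\mathcal R_\pm$. Taking account of the poles of $\kappa$, we obtain

$$G(\lambda)=\int_{\mathcal P}F(a)\,da+\sum_\pm\int_{\mathcal R_\pm}F(a)\,\kappa(\pm a)\,da-\sum_{-N<n\le0}F(n),\tag{6.5}$$

where $\mathcal P=[a_0,\infty)$.

For complex $\lambda$, let $\mathcal P$ start at $a_0$ and follow the shorter arc of the circle $|a|=|a_0|$ to the half-line $\lambda-te^{i\theta/3}$, $t\ge0$. From there let it run straight through $\lambda$ to infinity. If $\lambda$ is confined to a compact set and $N$ is large, then (6.2) and (6.4) show that the paths avoid the poles of $F$ and that the integrals converge uniformly.

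The integrals are analytic in $\lambda$. Indeed, near a given point $\lambda^*$, Cauchy's theorem allows us to keep the arc fixed, to translate the straight part by $\lambda-\lambda^*$ without changing its direction, and to join the two by a short segment. Exhausting $\Sigma$ by relatively compact domains that meet the positive axis, we see that (6.5) continues $G$ meromorphically to $\Sigma$. Its poles are those of the finite sum.

*The growth.* Suppose that $|\theta|\le3\pi/5$. The left wedge is convex, and it now includes all directions $|\psi|\le0.02\pi$. So it contains the arc and the rays $\mathcal R_\pm$ whenever $N\ge100|\lambda|$. By the identity theorem, (6.5) holds for all such $N$. Take $N=\lceil100|\lambda|\rceil$. The integrals are then $O(|\lambda|^C)$ by (6.2).

For an integer $n\le0$, let $X$ have the gamma distribution with shape $1-n$ and scale $1$. For real $\lambda$ we have $(1+x/\lambda)^{n-1}=\mathrm{Ex}[e^{-xX/\lambda}]$, and hence

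$$D(n)=\mathrm{Ex}\Bigl[\frac\lambda{\lambda+X}\Bigr].$$

This identity extends to $|\theta|<\pi$. The argument of $\lambda/(\lambda+X)$ lies between $0$ and $\theta$, so Jensen's inequality gives

$$|D(n)|\ge\frac{|\lambda|\cos(\theta/2)}{|\lambda|+1-n}.$$

The finite sum in (6.5) is therefore analytic and $O(|\lambda|^C)$. This proves (6.1).

*The poles.* Let $\nu$ be a large integer, and put $a=-\nu$ and $\lambda=e^{i\pi}(\nu+iw\sqrt\nu)$. As $\nu\to\infty$ we have $(a-\lambda)/\sqrt\lambda\to w$, locally uniformly in $w$. By (6.3) and Hurwitz's theorem at $w=\omega$, the function $\Gamma(-\nu,\lambda)$ has a zero in $\Sigma$ with $|\lambda|\sim\nu$.

By (1.7), a zero of $\Gamma(n,\lambda)$ of multiplicity $\mu$ is a simple pole of $F(n)$, regarded as a function of $\lambda$, with residue $-\mu\Delta(n)$. The numbers $\Delta(n)$ with $n\le0$ all have the sign $(-1)^{m-1}$, so these poles cannot cancel in (6.5). Thus $G$ has poles of arbitrarily large modulus.

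*The series.* Suppose that (1.6) is false. Then $E_\infty=\lim_{K\to\infty}E_K$ is analytic and of polynomial growth in $\Sigma$ for large $|\lambda|$. Taking $K=\lfloor\lambda/(eC_0)\rfloor$ in (1.4), we find that $G-E_\infty=O(e^{-c\lambda})$ on the positive axis.

Put $\lambda=R'+\zeta^{6/5}$, where $R'$ is large. By (6.1), the function

$$g(\zeta)=\lambda^{-C}\bigl(G(\lambda)-E_\infty(\lambda)\bigr)$$

is analytic for $\mathrm{Re}\,\zeta>0$, and bounded and continuous for $\mathrm{Re}\,\zeta\ge0$. It is $O(\exp(-c\zeta^{6/5}))$ for $\zeta>0$. For each $n\ge1$, the function $e^{n\zeta}g(\zeta)$ is therefore of exponential type and bounded on the positive and imaginary axes. The Phragmén–Lindelöf principle, applied first in each quadrant and then in the half-plane, gives $|e^{n\zeta}g(\zeta)|\le\sup|g|$. Letting $n\to\infty$, we get $g=0$.

So $G=E_\infty$ at all points of $\Sigma$ of sufficiently large modulus. This contradicts the existence of the poles and proves (1.6).

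## 7. Conclusion

We have shown that the error in (1.1) can be reduced to $(1+o(1))A(\lambda)$, and that no $\gamma$-regular formula with $\gamma>\beta$ does better for all large real $\lambda$.

The case $m=1$ transfers to the Ginibre hole probability. The middle term of (3.3) is then $-2\frac{d}{d\lambda}\log|1-e^{2\pi ia_1}|$. Let $T_K$ be the termwise antiderivative of $E_K$, without constant term. Integrating the error terms of (3.3) and (1.4) from $\lambda$ to $\infty$ with $K$ held fixed, and using (1.9), we obtain

$$\log Q(\lambda)=d_0-T_K(\lambda)-\frac{A(\lambda)}{2\pi}\bigl(\cos2\pi\Theta(\lambda)+O(\lambda^{-1/2})\bigr)$$

for $\sqrt\lambda\le K\le\lambda/(eC_0)$. The constant of integration has been identified from (1.10). So the hole probability of a disc also oscillates, though only beyond all orders. Comparison with (1.10) also identifies the first coefficients for the mean:

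$$\mathrm{Ex}[L]=\frac\lambda2+\frac{\log(2\pi\lambda)-1}2-\frac{d_1}{2\sqrt\lambda}-\frac1{3\lambda}+O(\lambda^{-3/2}).$$

Two questions remain. We have not decided whether (1.2) holds in the borderline case $\gamma=\beta$. And although $|b_k|^{1/k}$ is unbounded and $O(\sqrt k)$, we have not determined its exact rate of growth.
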